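# NESTED ACTIVITY LIMITS THE IDENTIFICATION OF INTERMITTENT TEMPORAL LATENT PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an intermittent temporal latent process, an unknown set of factors is active at each time step. We determine how much of the latent state a given support process can be guaranteed to reveal. We assume that missing factors are masked before one noise-free nonlinear embedding, that supports are exogenous, and that factors are conditionally independent, with transitions that may depend on the supports. The true transitions satisfy first-order variability, either everywhere or, if they are analytic, at one point.

Join two factors when one is active only if the other is. We prove that the connected components of this graph are block-wise identifiable and that no finer partition can be guaranteed. The lower bound is an explicit analytic example, built from the Matsumoto–Yor property, which mixes nested factors while preserving supports and conditional independence. Hence $m$ support patterns can guarantee recovery of at most $\binom{m}{\lfloor m/2\rfloor}$ factors, and this number is attained. A single factor that is never missing rules out every nontrivial block guarantee.

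## 1 INTRODUCTION

Many time series are driven by hidden factors that switch on and off. Li et al. (2025) model this by *intermittent temporal latent processes*. Their Theorem 2 asserts that the active factors are component-wise identifiable for any sequence of supports. It assumes conditional independence, support sparsity, and a spanning condition on the mixed Hessian of the log transition density.

Some condition on the supports is needed, because two factors with additive Gaussian noise that always appear together can be rotated. The harder question concerns factors that do *not* always appear together. Suppose that a tool runs only while a motor runs, but the motor is also seen alone. A shear of these two factors preserves the supports and destroys independence. A rotation can preserve independence, but it moves the motor's axis. One might therefore expect the two constraints together to separate any factors with different activity.

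Earlier work leaves this question open. Xu et al. (2024) identify masked variables under linear mixing, and under piecewise linear mixing with Gaussian latents. They use a condition of Lachapelle et al. (2023) that forbids nested activity, and they conjecture block identifiability when it holds only between blocks. Gao & Sick (2026) study known measurement channels and conditionally Gaussian innovations. In their model only factors with identical visibility can mix, as the expectation above suggests. Yao et al. (2022) need no missingness, but they require twice as many linearly independent derivatives of the log density. Lachapelle et al. (2026) use sparsity of the transition graph. Li et al. (2026) identify the structural roles of factors and allow mixing within a role.

We show that the expectation is false for intermittent processes and find the exact answer, under the assumptions listed in the abstract. Theorem 1 identifies the connected components of the *nesting graph*, with general nonlinear mixing and no sparsity penalty. Theorem 2 shows that every edge of this graph is a real obstruction, for every support process. It holds even when both models are analytic, have the same transition graph, and satisfy the Hessian spanning condition at every state whose active coordinates are nonzero. The mixing goes in both directions: the motor is contaminated by the tool, although the motor is also observed alone.

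The distributional identity behind the example is due to Matsumoto & Yor (2001) and Letac & Wesołowski (2000). We use the fact that, at index $1/2$, it lifts to an analytic diffeomorphism of the plane that is the identity where one factor is missing. The matching upper bound combines a gluing argument with a rigidity lemma for likelihood ratios.

## 2 PROBLEM SETTING

For $S\subseteq[N]$, let $\mathbb R^S$ be the subspace of $\mathbb R^N$ whose coordinates outside $S$ vanish. Let $z^S$ be the projection of $z$ onto it.

The supports $s_1,\dots,s_T$ are unobserved nonempty subsets of $[N]$. They are drawn first, from an arbitrary joint law, and may be deterministic. A *pattern* is a set that occurs as a support with positive probability, and $\mathcal S$ is the family of patterns. We discard factors that are never active and assume that each pattern can occur at some $t\ge2$.

Given the supports, $z_1$ has a positive density on $\mathbb R^{s_1}$, and

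$$x_t=g(z_t),\qquad z_t\in\mathbb R^{s_t},\qquad p(z_t\mid z_{<t},s_{1:T})=\prod_{i\in s_t}p_i(z_t^i\mid z_{t-1};\,t,s_{t-1},s_t).\tag{1}$$

Each $p_i$ is positive and continuous in $(z_t^i,z_{t-1})$. The mixing function $g:\mathbb R^N\to\mathbb R^K$ is a $C^1$ embedding with closed image. As in the nonstationary setting of Li et al. (2025), the transition may change with the supports.

Li et al. (2025) describe missingness by zero columns in the Jacobian of the mixing function, which they also take to be injective. We reconcile these requirements by masking missing factors to $0$ before applying $g$, as Xu et al. (2024) do.

A *transition* is a triple $(t,S',S)$ with $\mathbb P(s_{t-1}=S',s_t=S)>0$. We write its density as $p(z\mid u)$, where $z\in\mathbb R^S$ and $u\in\mathbb R^{S'}$. When this density is $C^2$, its mixed Hessian is

$$\mathcal H(z,u)=\nabla_z\nabla_u^{\top}\log p(z\mid u)\in\mathbb R^{S\times S'}.$$

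**Definition 1 (Observational Equivalence).** A learned model of the form (1), with its own $\hat N$, supports, densities $\hat p$ and mixing function $\hat g$, is *observationally equivalent* to the true model if both give the same law of $x_{1:T}$.

**Lemma 1.** *For observationally equivalent models, $\hat N=N$, and after one relabeling of the learned factors the support processes have the same law. The map $h=\hat g^{-1}\circ g$ is defined on $\bigcup_{S\in\mathcal S}\mathbb R^S$. It restricts to a $C^1$ diffeomorphism $h_U$ of $\mathbb R^U$ whenever $U$ is an intersection of one or more patterns. For every transition,*

$$p(z\mid u)=\hat p\big(h(z)\mid h(u)\big)\,|\det Dh_S(z)|.\tag{2}$$

The proof is in Appendix A.1.

**Definition 2 (Block-wise and Component-wise Recovery).** The learned model *recovers a partition* of $[N]$ if, after some relabeling, $h(z)^B$ depends only on $z^B$ on $\mathbb R^S$, for every block $B$ and pattern $S$. It *recovers factor $i$* if one coordinate of $h$ is an invertible function of $z^i$ on $\mathbb R^S$ for every pattern $S\ni i$.

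**Definition 3 (Nesting Graph).** The *activity set* of factor $i$ is $\mathcal A_i=\{S\in\mathcal S:i\in S\}$. The *nesting graph* joins distinct factors $i,j$ if $\mathcal A_i\subseteq\mathcal A_j$ or $\mathcal A_j\subseteq\mathcal A_i$.

## 3 IDENTIFIABILITY THEORY

We first show which blocks are always recovered, and then show that they cannot be refined.

### 3.1 BLOCK-WISE IDENTIFIABILITY

**Theorem 1.** *Suppose that every pattern $S$ is the target of a true transition $(t,S',S)$ with the following properties.*

- *i (Smoothness): $p(z\mid u)$ is $C^2$.*
- *ii (First-order variability): The columns of the matrices $\mathcal H(z,u)$, $u\in\mathbb R^{S'}$, together span $\mathbb R^S$. This is required either (a) at every $z\in\mathbb R^S$, or (b) at one $z$, with $p(\cdot\mid u)$ real analytic for every $u$.*

*Then, for every observationally equivalent model labeled as in Lemma 1, every pattern $S$ and every connected component $C$ of the nesting graph, $h$ restricts to a diffeomorphism of $\mathbb R^{S\cap C}$ and*

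$$h(z)^C=h(z^C)\qquad\text{for all }z\in\mathbb R^S.\tag{3}$$

*In particular, the partition into components is recovered.*

**Proof sketch.** Likelihood ratios remove the Jacobian from Eq. 2 and leave an identity between two additively separable functions. We compose restrictions of $h$ to intersections of patterns, and their inverses, to build a second solution of this identity. It is block diagonal and agrees with $h$ to first order at the origin. Variability then forces the two solutions to coincide. Appendix A.2 gives the full proof.

**Remarks.** We call a true model *regular* if it satisfies i and ii. The learned model need not be regular. Eq. 3 gives one block map that serves at all times.

The span in ii is full at $z$ whenever the Hessians at $z$ span all matrices supported on the transition graph and every active factor has a parent. Thus ii asks only for a consequence of the spanning condition of Li et al. (2025), read at a fixed current state. It involves $|S|$ independent functions of the past, where the condition of Yao et al. (2022) involves $2|S|$.

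### 3.2 THE LIMIT OF COMPONENT-WISE IDENTIFIABILITY

A *nest* is a tuple $(i_0;i_1,\dots,i_r)$ of distinct factors, with $r\ge0$, such that $\mathcal A_{i_0}\subseteq\mathcal A_{i_l}$ for every $l$. We call $i_0$ its *head*. Every single factor is a nest, and every edge of the nesting graph gives a nest with $r=1$.

**Theorem 2.** *Fix any support process, any partition of $[N]$ into nests, and any analytic embedding $g$ with closed image. There are a true model with mixing function $g$ and an observationally equivalent learned model, both of the form (1), with the following properties.*

- *i (Smoothness and positivity): Both mixing functions are analytic. All transition densities are positive and analytic in $(z,u)$.*
- *ii (Full variability): In both models, for every transition and every $z\in\mathbb R^S$ whose coordinates in $S$ are nonzero,*
$$\operatorname{span}\{\mathcal H(z,u):u\in\mathbb R^{S'}\}=\mathbb R^{S\times S'}.$$
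- *iii (Equal sparsity): The models have the same support process.*
- *iv (Entanglement): For every nest, every $1\le l\le r$ and every state with $z^{i_0}\ne0$, all four entries of $\partial(h^{i_0},h^{i_l})/\partial(z^{i_0},z^{i_l})$ are nonzero.*

*Thus both models are regular, and no factor in a nest with $r\ge1$ is recovered.*

**Proof sketch.** A map $M$ of the plane sends a two-parameter family of product laws to product laws and fixes one axis pointwise. We apply $M$ to the head and each other member of its nest in turn. If the head is active, the whole nest is active and independence is preserved. If the head is missing, nothing moves. Section 4 gives the construction and Appendix A.3 verifies it.

**Corollary 1 (Exact limits).** *Say that a property is guaranteed for a support process if it holds for every regular true model with that support process and every observationally equivalent learned model.*

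1. *Recovery of a partition is guaranteed if and only if each block is a union of components of the nesting graph.*
2. *Recovery of a factor is guaranteed if and only if it is an isolated vertex.*
3. *If there are $m$ patterns, there is one such pair of models in which at most $\binom m{\lfloor m/2\rfloor}$ factors are recovered.*
4. *For $N\ge2$, the least number of patterns that can guarantee recovery of all factors is*
$$\min\Big\{m:\binom m{\lfloor m/2\rfloor}\ge N\Big\}=\log_2N+\tfrac12\log_2\log_2N+O(1).$$

**Remarks.** The nesting graph has no edges exactly when the support condition of Lachapelle et al. (2023) holds. That condition is therefore necessary and sufficient here. Its link to separating systems was used by Bing et al. (2024) for linear mixing, and the combinatorial minimum in item 4 is due to Spencer (1970).

Penalizing the number of active factors cannot distinguish the two models of Theorem 2. Penalizing the number of transition edges cannot either, since by ii both transition graphs are complete between consecutive supports.

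### 3.3 VARIANTS OF THE ASSUMPTIONS

For some support processes the example survives when both models must use fixed mechanisms.

**Proposition 1 (Time-invariant mechanisms).** *Suppose that $\mathcal A_i$ is the disjoint union of the sets $\mathcal A_j$, $j\in J$, where $i\notin J$. There are observationally equivalent models satisfying i–iii of Theorem 2 in which no factor of $J\cup\{i\}$ is recovered. In both models, each factor has one transition density that does not depend on time or on the supports.*

The smallest case with distinct activity sets alternates between $\{1,2\}$ and $\{1,3\}$. To put it in the form used by Li et al. (2025), fill the missing coordinate with independent noise that is masked before use, and write each factor as a quantile transform of Gaussian noise. Their Theorem 2 then fails on this example, whether the span is taken over all arguments or at almost every current state.

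Property ii of Theorem 2 excludes states where an active factor equals its masked value. This exception disappears if factors may be nonnegative.

**Proposition 2 (Variability at every state).** *If the head of each nest takes values in $[0,\infty)$ instead of $\mathbb R$, then i–iv of Theorem 2 can be achieved with ii holding at every state.*

Finally, Theorem 1 does need a full span at a fixed current state.

**Proposition 3 (Pooled variability is insufficient).** *Suppose that two factors $i,j$ share a pattern. There are observationally equivalent $C^\infty$ models in which neither is recovered, although in both models the Hessians of each transition span $\mathbb R^{S\times S'}$ as $z$ and $u$ vary together.*

## 4 THE CONSTRUCTION

### 4.1 A MAP THAT IS INVISIBLE WHEN ONE FACTOR IS MISSING

For $a,b>0$, define probability densities on $\mathbb R$ by

$$\gamma_a(w)\propto e^{-aw^2},\qquad \pi^{\pm}_{a,b}(v)\propto\exp\big(\pm v/2-ae^v-be^{-v}\big).$$

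Under $\pi^-$ the variable $e^v$ is inverse Gaussian, and under $\pi^+$ it is reciprocal inverse Gaussian. Define $M(v,w)=(v',w')$ by

$$v'=\log(e^v+w^2),\qquad w'=w\,e^{-(v+v')/2}.\tag{4}$$

**Lemma 2.** *$M$ is an analytic diffeomorphism of $\mathbb R^2$ with $M(v,0)=(v,0)$. If $w\neq0$, then $w'\ne0$ and all entries of $DM$ are nonzero. For all $a,b>0$, the map $M$ sends $\pi^-_{a,b}\otimes\gamma_a$ to $\pi^+_{a,b}\otimes\gamma_b$.*

The last statement is the Matsumoto–Yor property for $e^v$ and the gamma variable $w^2$, with the sign of $w$ retained. We verify it directly.

**Proof.** Eq. 4 gives

$$e^{v'}=e^v+w^2,\qquad e^{-v}=e^{-v'}+w'^2.\tag{5}$$

The inverse map is $v=-\log(e^{-v'}+w'^2)$, $w=w'e^{(v+v')/2}$. Put $\rho=e^{v-v'}$ and $E=e^{-(v+v')/2}$. Since $w^2e^{-v'}=1-\rho$,

$$DM=\begin{pmatrix}\rho&2we^{-v'}\\-\tfrac12wE(1+\rho)&E\rho\end{pmatrix},\qquad \det DM=E\rho^2+E(1-\rho^2)=E.$$

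By Eq. 5,

$$\exp\big(v'/2-ae^{v'}-be^{-v'}-bw'^2\big)\,E=\exp\big(-v/2-ae^v-be^{-v}-aw^2\big).$$

This is the change-of-variables identity for the unnormalized densities. Integrating it shows that the two normalizing constants agree. ∎

### 4.2 THE TWO MODELS

**The map $h$.** On a nest $(i_0;i_1,\dots,i_r)$, put $w_0=z^{i_0}$ and define

$$\big(h^{i_l}(z),w_l\big)=M(z^{i_l},w_{l-1})\quad(l=1,\dots,r),\qquad h^{i_0}(z)=w_r.\tag{6}$$

Doing this on every nest gives an analytic diffeomorphism $h$ of $\mathbb R^N$ with $h(0)=0$. Massam & Wesołowski (2004) extend the Matsumoto–Yor property to trees in a similar way. We set $\hat g=g\circ h^{-1}$.

**Dependence on the past.** Let $E_{nk}$ be the $N\times N$ matrix unit. For every $S'\in\mathcal S$, $n\in[N]$ and $k\in S'$, choose two points $u,u'\in\mathbb R^{S'}$, with all chosen points distinct. By Hermite interpolation, some polynomial map $P:\mathbb R^N\to\mathbb R^N$ vanishes at all these points and satisfies

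$$DP(u)=E_{nk},\qquad DP(u')=E_{nk}\,Dh(u').$$

Put $\theta_n=2+\sin P_n\in[1,3]$ and $\hat\theta=\theta\circ h^{-1}$. Then

$$D\theta(u)=E_{nk}=D\hat\theta(h(u')).\tag{7}$$

**Transitions.** Active factors are drawn independently from the laws below. Each model evaluates its parameters at its own previous state, and at $0$ when $t=1$.

| Factor | True model | Learned model, head active | Learned model, head missing |
|---|---|---|---|
| $i_0$ | $\gamma_{\theta_{i_0}}$ | $\gamma_{\hat\theta_{i_r}}$ | masked |
| $i_l$, $l\ge1$ | $\pi^-_{\theta_{i_{l-1}},\theta_{i_l}}$ | $\pi^+_{\hat\theta_{i_{l-1}},\hat\theta_{i_l}}$ | $\pi^-_{\hat\theta_{i_{l-1}},\hat\theta_{i_l}}$ |

The true mechanisms are time-invariant. A learned mechanism depends on the supports only through whether its head is active.

## 5 CONSEQUENCES FOR SUPPORT SCHEDULES

Guarantees in this section are meant in the sense of Corollary 1.

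**A permanent factor.** A factor that is always active is adjacent to every other factor. No nontrivial partition is then guaranteed, even if the other factors appear in all $2^{N-1}$ combinations.

**Cumulative activation.** For the patterns $\{1\},\{1,2\},\dots,[N]$ with $N\ge2$, all activity sets are distinct. Yet $[N]$ is one nest with head $N$, so there is a pair of models in which no factor is recovered.

**A production line.** Let a window of $d\ge2$ consecutive factors move from $\{1,\dots,d\}$ to $\{N-d+1,\dots,N\}$, where $N\ge2d$. The first $d$ factors form one component, and the last $d$ form another. Every remaining factor is isolated and hence recovered. If the window wraps around cyclically, the activity sets are distinct and of equal size, so all factors are recovered.

**Few missing factors.** Suppose that each pattern omits at most $k\ge2$ factors and that recovery of all $N\ge2$ factors is guaranteed. Then $m\ge2N/k$, by a standard count for completely separating systems (Ramsay & Roberts, 1996). Indeed, each factor is omitted somewhere. A factor omitted from only one pattern must be the only factor omitted there. If there are $m_1$ such factors, counting the other omissions gives $2(N-m_1)\le k(m-m_1)$, which implies the bound.

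## 6 CONCLUSION

For masked, conditionally independent processes with first-order variability and support-dependent transitions, the blocks that can be guaranteed are exactly the unions of components of the nesting graph. Distinct activity is not enough to separate two factors, because a nonlinear map can preserve independence while acting trivially whenever the rarer factor is missing.

The characterization is a worst-case statement over regular models, and particular models may reveal more. We do not determine the exact blocks for two narrower classes. One requires both models to have time-invariant mechanisms, where Proposition 1 gives a partial obstruction. The other requires every factor to range over $\mathbb R$ with variability even at its masked value. Theorem 1 applies to regular models in both classes.

## A PROOFS

### A.1 PROOF OF LEMMA 1

**Matching the patterns.** Fix $t$. The law of $x_t$ is a finite mixture of measures with positive densities on the closed manifolds $g(\mathbb R^S)$. The same holds for the learned model.

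Let $X_d$ be the union of these manifolds, from both models, that have dimension at most $d$. Restricting the law to $X_d\setminus X_{d-1}$ retains exactly the $d$-dimensional terms of either mixture. Taking topological supports gives

$$\bigcup_{|S|=d}g(\mathbb R^S)=\bigcup_{|\hat S|=d}\hat g(\mathbb R^{\hat S}),$$

where the unions run over the patterns possible at time $t$.

For $S$ on the left, $\varphi=\hat g^{-1}\circ g|_{\mathbb R^S}$ is a $C^1$ immersion. The finitely many closed sets $\varphi^{-1}(\mathbb R^{\hat S})$ cover $\mathbb R^S$, so their interiors have dense union. On the interior belonging to $\hat S$, the range of $D\varphi$ is $\mathbb R^{\hat S}$.

By continuity, the range of $D\varphi$ is always one of these finitely many planes. By connectedness it is constant. Only one interior is therefore nonempty, and $g(\mathbb R^S)\subseteq\hat g(\mathbb R^{\hat S})$ for the corresponding $\hat S$.

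By symmetry, $\hat g(\mathbb R^{\hat S})\subseteq g(\mathbb R^{S''})$ for some $S''$ of size $d$. This forces $S''=S$. We obtain a bijection $S\mapsto\hat S$ of patterns with $g(\mathbb R^S)=\hat g(\mathbb R^{\hat S})$.

**Matching the factors.** For nonempty $\mathcal F\subseteq\mathcal S$, injectivity shows that $h$ maps $\bigcap_{S\in\mathcal F}\mathbb R^S$ diffeomorphically onto $\bigcap_{S\in\mathcal F}\mathbb R^{\hat S}$. So the two models have equally many factors whose activity set contains $\mathcal F$. By Möbius inversion, they have equally many whose activity set equals $\mathcal F$. Matching these factors gives $\hat N=N$ and a relabeling with $\hat S=S$ for all $S$.

**Matching the transitions.** The sequences $(h(z_t))_t$ and $(\hat z_t)_t$ have the same law. Almost surely, the nonzero coordinates of $\hat z_t$ are those in $\hat s_t$. Those of $h(z_t)$ are almost surely those in $s_t$, because each $h_S$ preserves null sets. The support processes therefore agree in law.

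Now condition on two consecutive supports. Uniqueness of conditional densities and change of variables give Eq. 2 almost everywhere, and continuity gives it everywhere. ∎

### A.2 PROOF OF THEOREM 1

If some factor belongs to every pattern, the nesting graph is connected and Lemma 1 suffices. Otherwise the intersection of all patterns is empty, so $h(0)=0$.

Fix a pattern $S$ and a transition into it that satisfies i and ii. Put $d=|S|$ and $L=Dh_S(0)$.

**Step 1: an additive identity.** Following the likelihood-ratio method of nonlinear ICA (Hyvärinen et al., 2019), define on $\mathbb R^S$

$$A_u(z)=\log\frac{p(z\mid u)\,p(0\mid0)}{p(z\mid0)\,p(0\mid u)},\qquad B_u(y)=\log\frac{\hat p(y\mid h(u))\,\hat p(0\mid0)}{\hat p(y\mid0)\,\hat p(0\mid h(u))}.$$

Eq. 2 gives

$$A_u=B_u\circ h_S\qquad\text{for every }u\in\mathbb R^{S'}.\tag{8}$$

By conditional independence, $A_u$ and $B_u$ are sums of functions of single coordinates, each vanishing at $0$.

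Suppose that the span in ii is full at $z$. If $\xi^\top\nabla A_u(z)=0$ for all $u$, differentiating in $u$ gives $\xi^\top\mathcal H(z,u)=0$ for all $u$, so $\xi=0$. Hence there are $u_1,\dots,u_d$ for which $\mathbf A=(A_{u_1},\dots,A_{u_d})$ has invertible Jacobian at $z$.

**Step 2: rigidity.** We use the following uniform finiteness theorem (Gabrielov, 1968; Bierstone & Milman, 1988). If $\mathbf A:\mathbb R^d\to\mathbb R^d$ is real analytic and $Q$ is a closed ball, then the number of connected components of $Q\cap\mathbf A^{-1}(y)$ is bounded uniformly in $y$.

**Lemma 3.** *Let $k$ be a $C^1$ diffeomorphism of $\mathbb R^S$ with $k(0)=0$, $Dk(0)=I$ and $A_u\circ k=A_u$ for all $u$. Then $k$ is the identity.*

**Proof.** The set $F=\{q:k(q)=q,\ Dk(q)=I\}$ is closed and nonempty. It suffices to show that $k$ is the identity near each $q\in F$, since $F$ is then also open.

In case ii(a), choose $\mathbf A$ with invertible Jacobian at $q$. It is injective near $q$. For $z$ near $q$, the point $k(z)$ is also near $q$ and $\mathbf A(k(z))=\mathbf A(z)$. Hence $k(z)=z$.

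In case ii(b), choose $\mathbf A$ with invertible Jacobian at some point. By analyticity, $\Omega=\{\det D\mathbf A\ne0\}$ is dense. Differentiating $\mathbf A\circ k=\mathbf A$ shows that $k(\Omega)\subseteq\Omega$.

Let $Q$ be the closed unit ball around $q$, and let $n$ be the uniform bound for $Q$. Since $k(q)=q$, there is an open neighborhood $V$ of $q$ with $k^j(V)\subseteq Q$ for $0\le j\le n$.

For $z\in V\cap\Omega$, the points $z,k(z),\dots,k^n(z)$ lie in $Q$ and are isolated points of one fiber of $\mathbf A$. Two of them must coincide. As $k$ is injective, $k^j(z)=z$ for some $1\le j\le n$. With $R=n!$, we get $k^R=\mathrm{id}$ on $V\cap\Omega$, and hence on $V$.

We finish with the averaging argument of Bochner (1945). The map $\psi=R^{-1}\sum_{j=0}^{R-1}k^j$ has $D\psi(q)=I$, so it is injective near $q$. On $V$ we have $\psi\circ k-\psi=(k^R-\mathrm{id})/R=0$. Thus $k$ is the identity near $q$. ∎

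**Step 3: gluing.** Call $U\subseteq S$ *solvable* if there is a $C^1$ diffeomorphism $H_U$ of $\mathbb R^U$ such that

$$H_U(0)=0,\qquad DH_U(0)=L|_{\mathbb R^U},\qquad B_u\circ H_U=A_u\ \text{ on }\mathbb R^U\text{ for all }u.$$

**Lemma 4.** *If $U$, $V$ and $W=U\cap V$ are solvable, then so is $U\cup V$.*

**Proof.** Write a point of $\mathbb R^{U\cup V}$ as $(x,w,y)\in\mathbb R^{U\setminus W}\times\mathbb R^W\times\mathbb R^{V\setminus W}$. Set

$$(x',w_1)=H_U(x,w),\qquad w_2=H_W^{-1}(w_1),\qquad(w_3,y')=H_V(w_2,y),$$

and $H(x,w,y)=(x',w_3,y')$. This is a composition of three diffeomorphisms that fix $0$. Dropping the subscript $u$, additivity gives

$$\begin{aligned}A(x)+A(w)+A(y)&=B(x')+B(w_1)+A(y)\\&=B(x')+A(w_2)+A(y)\\&=B(x')+B(w_3)+B(y').\end{aligned}$$

So $B_u\circ H=A_u$.

The derivative $DH(0)$ is given by the same three steps with restrictions of $L$ in place of $H_U,H_W,H_V$. Note that $L$ preserves $\mathbb R^U$, $\mathbb R^V$ and $\mathbb R^W$. If $y=0$, the last two linear steps cancel. If $x=0$, the first two cancel. Thus $DH(0)$ agrees with $L$ on $\mathbb R^U$ and on $\mathbb R^V$, and hence on their sum. ∎

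**Step 4: conclusion.** Let $\mathcal U$ be the family of intersections of patterns that are contained in $S$. It is closed under intersection. Each member is solvable, by Lemma 1 and Eq. 8.

Every union of $n$ members is solvable, by induction on $n$. Indeed, $(U_1\cup\dots\cup U_{n-1})\cap U_n$ is a union of $n-1$ members, so Lemma 4 applies.

For $j\in S$, the set

$$D_j=\bigcap_{S''\in\mathcal A_j}S''=\{i:\mathcal A_j\subseteq\mathcal A_i\}$$

belongs to $\mathcal U$, contains $j$, and lies in the component of $j$. Therefore $S\cap C=\bigcup_{j\in S\cap C}D_j$ is solvable for every component $C$ that meets $S$.

Let $H$ be the direct product of the maps $H_{S\cap C}$. Then $H(0)=0$ and $DH(0)=L$, and additivity gives $B_u\circ H=A_u$. The map $k=H^{-1}\circ h_S$ satisfies $A_u\circ k=B_u\circ h_S=A_u$, together with $k(0)=0$ and $Dk(0)=I$. By Lemma 3, $h_S=H$, which proves Eq. 3. ∎

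### A.3 PROOF OF THEOREM 2

**Observational equivalence.** Fix a pattern $S$ and a nest. If $i_0\notin S$, then $w_0=0$ and Eq. 6 is the identity on that nest. If $i_0\in S$, the whole nest lies in $S$. Hence $h(\mathbb R^S)=\mathbb R^S$.

Condition on the supports and on the true past, with previous state $u$, and suppose that the head is active. We claim that after step $l$ of Eq. 6 the current coordinates are independent, with $w_l\sim\gamma_{\theta_{i_l}}$ and with the first $l$ outputs following their $\pi^+$ laws. This holds for $l=0$. Step $l$ acts on a pair that is independent of the other coordinates and has law $\pi^-_{\theta_{i_{l-1}},\theta_{i_l}}\otimes\gamma_{\theta_{i_{l-1}}}$. Lemma 2 completes the induction.

If the head is missing, the laws on the nest are unchanged. Different nests are independent, and $\theta(u)=\hat\theta(h(u))$. So $\hat z_t=h(z_t)$ follows the learned model, and $\hat g(\hat z_t)=g(z_t)$. This proves equivalence and iii. Property i is clear from the formulas.

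**Variability.** In the true model,

$$\log p(z\mid u)=-\theta(u)^\top\tau(z)+\alpha(z)+\beta(u)$$

for some functions $\alpha,\beta$ and $\tau:\mathbb R^S\to\mathbb R^N$. Hence

$$\mathcal H(z,u)=-D\tau(z)^\top\,[D\theta(u)]_{:,S'}.\tag{9}$$

Let $\mathbf e_n$ denote the standard basis of $\mathbb R^N$. The column of $D\tau$ for an active factor is

$$2z^{i_0}\mathbf e_{i_0}\quad\text{for a head},\qquad \exp(z^{i_l})\,\mathbf e_{i_{l-1}}-\exp(-z^{i_l})\,\mathbf e_{i_l}\quad\text{for }l\ge1.$$

Order the basis vectors of a nest as $i_0,\dots,i_r$. When the active coordinates are nonzero, these columns have distinct last nonzero positions, so they are independent.

In the learned model the formulas are the same, except that the head's column is $2z^{i_0}\mathbf e_{i_r}$. The columns then have distinct first nonzero positions. Different nests use disjoint basis vectors, so $D\tau(z)$ has rank $|S|$ in both models.

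By Eq. 7 and $h(\mathbb R^{S'})=\mathbb R^{S'}$, the matrices $[D\theta(u)]_{:,S'}$ span $\mathbb R^{[N]\times S'}$ as $u$ ranges over $\mathbb R^{S'}$, and so do the matrices $[D\hat\theta(u)]_{:,S'}$. Eq. 9 now gives ii. Both models are therefore regular, through case (b).

**Entanglement.** If $w_0\ne0$, then every $w_l\ne0$. By the chain rule, each derivative in iv is a single product of entries of $DM$, all nonzero by Lemma 2. Thus, on a pattern containing the head, every learned coordinate in a nest with $r\ge1$ depends on at least two true factors. Coordinates outside the nest do not depend on it. No factor of the nest is recovered. ∎

### A.4 PROOF OF COROLLARY 1

Sufficiency in items 1 and 2 is Theorem 1. For necessity, apply Theorem 2 with one edge as a nest and all other nests single. Neither endpoint is recovered. One learned coordinate depends on both endpoints, so no partition that separates them is recovered under any relabeling.

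For item 3, take the edges of a maximal matching as nests and leave the other factors single. No matched factor is recovered. The unmatched factors are pairwise nonadjacent, so their activity sets are distinct and form an antichain. Sperner's theorem (1928) states that an antichain of subsets of an $m$-element set has at most $\binom m{\lfloor m/2\rfloor}$ members.

Item 3 gives the lower bound in item 4. For the upper bound, assign distinct $\lfloor m/2\rfloor$-element subsets of $[m]$ to the factors. Let pattern $k$ consist of the factors whose subset contains $k$. Deleting empty or repeated patterns creates no nesting, so Theorem 1 applies to a schedule that cycles through the remaining ones. The asymptotic formula follows from Stirling's formula. ∎

### A.5 PROOFS OF PROPOSITIONS 1–3

In each proof, $\theta$, $\hat\theta$ and $\hat g$ are built from the stated map $h$ as in Section 4.2.

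**Proposition 1.** Let $h$ be the composition, in any fixed order, of $M$ applied to the pairs $(z^i,z^j)$, $j\in J$. A pattern that contains $i$ contains exactly one $j\in J$, and on it only that copy of $M$ acts. A pattern without $i$ contains no member of $J$, and on it $h$ is the identity.

Fix $j_*\in J$ and use the following laws at all times.

| Factor | True model | Learned model |
|---|---|---|
| $i$ | $\pi^-_{\theta_{j_*},\theta_i}$ | $\pi^+_{\hat\theta_{j_*},\hat\theta_i}$ |
| $j\in J$ | $\gamma_{\theta_{j_*}}$ | $\gamma_{\hat\theta_i}$ |
| any other $n$ | $\gamma_{\theta_n}$ | $\gamma_{\hat\theta_n}$ |

Lemma 2 gives equivalence and entanglement. At most one member of $J$ is active at a time, so the rank computation of A.3 applies with $\mathbf e_{j_*}$ in place of $\mathbf e_{i_0}$. ∎

**Proposition 2.** On $\mathbb R\times[0,\infty)$, replace $M$ by the Matsumoto–Yor map

$$v'=\log(e^v+w),\qquad w'=e^{-v}-e^{-v'}.$$

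It fixes the line $w=0$ and has inverse $v=-\log(e^{-v'}+w')$, $w=e^{v'}-e^v$. With $\rho=e^{v-v'}$, its Jacobian matrix is

$$\begin{pmatrix}\rho&e^{-v'}\\-e^{-v}(1-\rho^2)&e^{-2v'}\end{pmatrix}.$$

The determinant is $e^{-v-v'}$, and all entries are nonzero for $w>0$.

Replace $\gamma_a$ by the density $ae^{-aw}$, and replace $\pm v/2$ by $\pm v$ in $\pi^\pm$. Eq. 5 holds with $w,w'$ in place of their squares, so the density identity of Lemma 2 holds again. Choose the interpolation points inside the state space and repeat A.3. The head's column of $D\tau$ is now $\mathbf e_{i_0}$ in the true model and $\mathbf e_{i_r}$ in the learned model. The rank is therefore $|S|$ at every state. ∎

**Proposition 3.** We localize the measure-preserving twist of Hyvärinen & Pajunen (1999). Let $h$ rotate $(z^i,z^j)$ about $(1,1)$ by an angle that is a smooth function of the distance to that point. Take the angle to be $\pi/4$ near distance $0$ and zero beyond distance $1/2$. Then $h$ is the identity whenever $i$ or $j$ is missing.

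Give each factor $n\ne j$ the law $\mathcal N(1,1/(2\theta_n))$, and give $j$ the law $\mathcal N(1,1/(2\theta_i))$. The map $h$ preserves these product laws on every pattern, so using $\hat\theta$ gives an equivalent model. Near $(1,1)$ both rotated coordinates depend on both factors, so neither factor is recovered.

Finally, if $z^n$ is the only active coordinate different from $1$, only row $n$ of $\mathcal H(z,u)$ can be nonzero. By Eq. 7, this row spans $\mathbb R^{S'}$ as $u$ varies. The pooled span is therefore $\mathbb R^{S\times S'}$ in both models. ∎
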